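\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\FW}{\mathbb{FW}}
\newcommand{\Faff}{F_{\mathrm{aff}}}
\newcommand{\Ffw}{F_{\mathrm{fw}}}
\newcommand{\Plift}{P_{\mathrm{lift}}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]

\title{Face Identification for Binary Programs via Centering:\\
A Simpler Proof of the Factor-Width Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial facial reduction shrinks a semidefinite program (SDP) using exposing
matrices from a tractable cone, such as the matrices of factor width at most
\(k\).  For SDP relaxations of binary programs, Hu, Smith, and Xu showed that
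a face computable by linear programming keeps all feasible binary points and
lies inside each face exposed by such a matrix.  We derive their theorem, in
full generality, from one identity.  The identity comes from shifting the
constant entry of each sparse factor of the exposing matrix, an operation that
brings in no new variable.  It replaces the complementarity and kernel
arguments of the original proof, and positive semidefiniteness is used only
through its definition.  The same identity shows that one polyhedral step
dominates any number of steps of factor width \(k-1\) taken in the original
matrix coordinates.
\end{abstract}

\section{Introduction}

Semidefinite programming (SDP) is a standard source of relaxations for binary
programs \cite{LS,Laurent}.  These relaxations often have no positive definite
feasible point.  Facial reduction (FR) then confines the problem to a proper
face of the positive semidefinite cone, described by an exposing matrix
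\cite{BW}.  Since finding that matrix is another SDP, partial FR looks for it
in a smaller cone \cite{PP}.  A natural choice is the factor-width-\(k\) cone,
which is generated by the matrices \(gg^T\) in which \(g\) has at most \(k\)
nonzero entries \cite{BCPT}.

Hu, Smith, and Xu \cite{HSX} proved that, for binary programs, linear
programming (LP) does at least as well as this restricted search.  From a
polyhedron of moment vectors they build a face \(\Faff\), and their main result
\cite[Theorem~3.1]{HSX} is
\[
\Plift\subseteq\Faff\subseteq\Ffw .
\]
Here \(\Plift\) consists of the lifted feasible binary points, and \(\Ffw\) is
the face given by an arbitrary factor-width-\(k\) solution of the FR auxiliary
system.  The substance lies in the second inclusion.  Their proof of it applies
complementarity to each sparse factor, places the factor in the kernel of a
moment matrix of order \(2^k\), and translates one row of that kernel equation
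back to the original coordinates.

That argument is already short, but these three steps can be dispensed with.
The constant coordinate belongs to every local moment matrix, so the constant
entry of a sparse factor may be changed at will without losing nonnegativity.
We use this freedom to center the factors.  Expanding the resulting sum of
squares gives the second inclusion at once.

\paragraph{Contributions.}
We give (i) a proof of the comparison theorem, under its original hypotheses,
that consists of one identity and calls on no lemma; and (ii) an application of
the same identity to repeated partial FR.  The construction of \(\Faff\) and
the theorem itself are due to \cite{HSX}.

\paragraph{Related work.}
The proof in \cite{HSX} is the only earlier one known to us, and ours shares
with it the easy first inclusion and the use of local positivity on sparse
factors.  Faces obtained from affine hulls by LP appear in \cite{HY}, and the
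faces found by partial FR are analyzed in \cite{HX}.  Centering is the
classical computation behind the nonnegativity of variance and the
Cauchy--Schwarz inequality.  For positive semidefinite moment matrices, its
consequences are familiar as the Cauchy--Schwarz inequality for
pseudo-expectations \cite{BKS} and as a special case of Lasserre's Jensen
inequality \cite{Lasserre}.  Kothari and Lin \cite{KL} prove an approximate
Cauchy--Schwarz inequality from local positivity alone.  That the
Sherali--Adams hierarchy certifies squares involving few variables is also well
known; see \cite{KdW,OS}.  We claim only the use of centering to simplify the
face comparison.

\paragraph{Organization.}
Section~\ref{sec:prelim} collects the definitions.  Section~\ref{sec:main}
states and proves the theorem.  Section~\ref{sec:iter}, which that proof does
not need, treats repeated steps.

\section{Preliminaries}\label{sec:prelim}

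\subsection{Notation}

The symmetric matrices of order \(N\) form the space \(\mathbb S^N\), with
inner product \(\langle X,Y\rangle=\operatorname{tr}(XY)\).  We write
\(Y\succeq0\), or \(Y\in\mathbb S^N_+\), when \(h^TYh\geq0\) for all \(h\).
For \(L\subseteq\mathbb S^N\), the set \(L^\perp\) consists of the matrices
orthogonal to every member of \(L\).  The support of a vector \(g\) is
\(\supp(g)\), and \(e_I\) is the unit vector with index \(I\).

Put \([n]=\{1,\ldots,n\}\).  For \(U\subseteq[n]\), let \(\mathcal P_j(U)\) be
the family of subsets of \(U\) with at most \(j\) elements, and abbreviate
\(\mathcal P_j([n])\) to \(\mathcal P_j\).  Both \(\mathbb R^{n+1}\) and
\(\mathbb S^{n+1}\) are indexed by
\(\mathcal P_1=\{\emptyset,\{1\},\ldots,\{n\}\}\).  We call \(\emptyset\) the
\emph{constant coordinate}.

\subsection{Partial facial reduction}

A subspace \(\mathcal V\subseteq\mathbb R^{n+1}\) determines the face
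\[
F(\mathcal V):=\{Y\in\mathbb S^{n+1}_+:\range(Y)\subseteq\mathcal V\},
\]
which grows with \(\mathcal V\).  A matrix \(W\succeq0\) exposes the face
\(F(\ker W)\).  The cone \(\FW_k^{n+1}\) is the set of finite sums
\begin{equation}\label{eq:fw}
W=\sum_t g_tg_t^T,
\qquad g_t\in\mathbb R^{n+1},\quad|\supp(g_t)|\leq k.
\end{equation}
Given an affine subspace \(L\subseteq\mathbb S^{n+1}\), a step of
factor-width-\(k\) partial FR picks \(W\in L^\perp\cap\FW_k^{n+1}\) and passes
to \(F(\ker W)\).

\subsection{Binary lifts and moment matrices}

Let \(P\subseteq\{0,1\}^n\) be nonempty, and set
\[
\Plift:=
\left\{
\begin{pmatrix}1\\x\end{pmatrix}\begin{pmatrix}1\\x\end{pmatrix}^{T}:x\in P
\right\}.
\]
From now on, \(L\) is any affine subspace of \(\mathbb S^{n+1}\) containing
\(\Plift\); that is, \(L\cap\mathbb S^{n+1}_+\) is an SDP relaxation of \(P\).
We do not require \(L\) to impose the normalization
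\(Y_{\emptyset,\emptyset}=1\).

Let \(k\) be an integer with \(2\leq k\leq n\).  For
\(y\in\mathbb R^{\mathcal P_k}\) and a \(k\)-element set \(U\subseteq[n]\), put
\[
M_1(y):=(y_{I\cup J})_{I,J\in\mathcal P_1},
\qquad
M_U(y):=(y_{I\cup J})_{I,J\subseteq U},
\qquad
\Pi y:=(y_I)_{I\in\mathcal P_1}=M_1(y)e_\emptyset .
\]

\section{Factor-width comparison via centering}\label{sec:main}

Following \cite{HSX}, define
\begin{align*}
H&:=\{y\in\mathbb R^{\mathcal P_k}:M_1(y)\in L\},\\
K&:=\{y\in\mathbb R^{\mathcal P_k}:M_U(y)\succeq0
\text{ for all }U\subseteq[n]\text{ with }|U|=k\},
\end{align*}
and
\[
\mathcal V:=\Pi\operatorname{span}(H\cap K),
\qquad
\Faff:=F(\mathcal V).
\]

\paragraph{Relation to linear programming.}
The condition \(M_U(y)\succeq0\) holds exactly when
\(\sum_{J:\,I\subseteq J\subseteq U}(-1)^{|J\setminus I|}y_J\geq0\) for all
\(I\subseteq U\) \cite[Section~3.1]{Laurent}.  These are the bound-factor
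inequalities of Sherali and Adams \cite{SA}.  This equivalence explains why
\(\Faff\) can be computed by LP, and it is not used in any proof below.

\begin{thm}[Factor-width comparison {\cite[Theorem~3.1]{HSX}}]\label{thm:main}
Let \(W\in L^\perp\cap\FW_k^{n+1}\) be arbitrary, and put \(\Ffw:=F(\ker W)\).
Then
\[
\Plift\subseteq\Faff\subseteq\Ffw .
\]
\end{thm}

\begin{proof}
Given \(x\in P\), let \(y_I:=\prod_{j\in I}x_j\).  Then \(y_{I\cup J}=y_Iy_J\),
so every \(M_U(y)\) is positive semidefinite and \(M_1(y)=(\Pi y)(\Pi y)^T\) is
the lift of \(x\).  Thus \(y\in H\cap K\), and the lift lies in \(\Faff\).

Now take any \(y\in H\cap K\), put \(M:=M_1(y)\), and write \(W\) as in
\eqref{eq:fw}.  Pick \(\varepsilon>0\) with \(\varepsilon y_\emptyset<2\), and
shift the constant entry of each factor:
\[
a_t:=g_t^T\Pi y=g_t^TMe_\emptyset,
\qquad
h_t:=g_t-\varepsilon a_te_\emptyset .
\]
Like \(g_t\), the vector \(h_t\) is supported in \(\mathcal P_1(U)\) for some
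\(k\)-element set \(U\), and on these indices \(M\) agrees with
\(M_U(y)\succeq0\).  Therefore
\begin{equation}\label{eq:center}
0\leq\sum_t h_t^TMh_t
=\sum_t\bigl(g_t^TMg_t-2\varepsilon a_t^2+\varepsilon^2y_\emptyset a_t^2\bigr)
=\langle W,M\rangle-\varepsilon(2-\varepsilon y_\emptyset)\sum_t a_t^2 .
\end{equation}
Since \(M\in L\), the term \(\langle W,M\rangle\) is zero, which forces all
\(a_t=0\).  Hence \(W\Pi y=\sum_t a_tg_t=0\).  The vectors \(\Pi y\) span
\(\mathcal V\), so \(\mathcal V\subseteq\ker W\) and \(\Faff\subseteq\Ffw\).
\end{proof}

To see where the shift comes from, suppose that \(y\) lists the moments of a
random binary vector \(x\), and take \(\varepsilon=1\).  Then \(a_t\) is the
mean of the affine function of \(x\) with coefficient vector \(g_t\).  The
vector \(h_t\) represents that function minus its mean, and \(h_t^TMh_t\) is
its variance.  The parameter \(\varepsilon\) serves only to cover unnormalized
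\(y\), including \(y_\emptyset=0\), without a separate case.

\paragraph{Comparison with the original proof.}
Both proofs start from \eqref{eq:fw} and from the agreement of \(M\) with the
matrices \(M_U(y)\).  The proof in \cite{HSX} continues in three steps:
\begin{enumerate}
\item[(a)] it shows that each factor, padded with zeros to length \(2^k\), is a
zero of the quadratic form of some \(M_U(y)\);
\item[(b)] it invokes the fact that \(A\succeq0\) and \(z^TAz=0\) imply
\(Az=0\), obtaining \(2^k\) equations for each factor;
\item[(c)] it selects one of these equations and identifies it with
\(g_t^T\Pi y=0\).
\end{enumerate}
The expansion \eqref{eq:center} takes the place of all three steps, and also of
the spectral or perturbation argument needed to justify the fact in (b).  It
perturbs once, in the only direction that matters.

Moreover, orthogonality to \(L\) enters only after \eqref{eq:center} has been
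established.  Setting \(\varepsilon=1\) there gives the quantitative statement
\[
(\Pi y)^TW(\Pi y)\leq\langle W,M_1(y)\rangle
\qquad
\text{for all }W\in\FW_k^{n+1}\text{ and all }y\in K\text{ with }y_\emptyset=1,
\]
which applies also to matrices \(W\) that solve the auxiliary system only
approximately.

The proof shows that the column of \(WM\) indexed by \(\emptyset\) vanishes.
The other columns need not.

\begin{ex}[The role of the constant coordinate]\label{ex:const}
Take \(n=3\), \(k=2\), and \(P=\{(0,0,0),(1,1,0)\}\), and write \(i\) for the
index \(\{i\}\).  Let \(L\) be given by the equations
\[
Y_{\emptyset,\emptyset}=1,\qquad
Y_{ii}=Y_{\emptyset,i}\ \ (i=1,2,3),\qquad
Y_{11}+Y_{22}=2Y_{12},\qquad
Y_{33}=Y_{13}-Y_{23},
\]
all of which hold on \(\Plift\).  With \(g:=e_1-e_2\), we have
\(W:=gg^T\in L^\perp\cap\FW_2^4\).  Define \(y\in H\) by
\[
M=M_1(y)=\frac12
\begin{bmatrix}
2&1&1&1\\
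1&1&1&1\\
1&1&1&0\\
1&1&0&1
\end{bmatrix}.
\]
On each of the pairs \(\{1,2\}\) and \(\{1,3\}\), the vector \(y\) averages the
moments of \((0,0)\) and \((1,1)\).  On \(\{2,3\}\), it averages those of
\((0,1)\) and \((1,0)\).  Hence \(y\in K\).  Since \(Mg=\frac12e_3\), we get
\(WM=\frac12ge_3^T\).  So \(W\Pi y=0\), although \(WM\neq0\).  A shift of \(g\)
along \(e_3\) would involve three variables, and \(K\) gives no nonnegativity
for such vectors.
\end{ex}

\section{Repeated comparison in the original coordinates}\label{sec:iter}

In \cite[Section~4]{HSX}, each face is recorded by adding linear equations to
\(L\).  The new affine space still contains \(\Plift\), so
Theorem~\ref{thm:main} applies again; this is how
\cite[Proposition~1 and Corollary~4.1]{HSX} follow from it.

If the factors have one entry to spare, every coordinate can be shifted, and
\(\Faff\) need not be recomputed.  Starting from \(L^{(0)}:=L\), choose for
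\(i\geq1\)
\[
W^{(i)}\in(L^{(i-1)})^\perp\cap\FW_{k-1}^{n+1},
\qquad
L^{(i)}:=\{Y\in L^{(i-1)}:W^{(i)}Y=0\}.
\]

\begin{prop}[Comparison with all steps of smaller width]\label{prop:iter}
For any such sequence, the face \(\Faff\) built from \(L\) and \(k\) satisfies
\(\Faff\subseteq F(\ker W^{(i)})\) for all \(i\geq1\).
\end{prop}

\begin{proof}
Let \(y\in H\cap K\), so that \(M:=M_1(y)\in L^{(0)}\).  Assume that
\(M\in L^{(i-1)}\), and let \(I\in\mathcal P_1\).  Write
\(W^{(i)}=\sum_tg_tg_t^T\) with \(|\supp(g_t)|\leq k-1\), put
\(a_t:=g_t^TMe_I\), and pick \(\varepsilon>0\) with \(\varepsilon y_I<2\).
Each \(h_t:=g_t-\varepsilon a_te_I\) has at most \(k\) nonzero entries, and
\(e_I^TMe_I=y_I\).  So \eqref{eq:center} holds with \(W^{(i)}\) and \(y_I\) in
place of \(W\) and \(y_\emptyset\).  As \(\langle W^{(i)},M\rangle=0\), it
gives \(W^{(i)}Me_I=0\).  Since \(I\) was arbitrary, \(M\in L^{(i)}\).  By
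induction, \(W^{(i)}M=0\) for all \(i\), and the column \(I=\emptyset\) yields
\(\mathcal V\subseteq\ker W^{(i)}\).
\end{proof}

In general, the width \(k-1\) cannot be raised to \(k\).  In
Example~\ref{ex:const}, the choice \(W^{(1)}=gg^T\) imposes \(Y_{13}=Y_{23}\),
and hence \(Y_{33}=0\).  One may then take \(W^{(2)}=e_3e_3^T\), whose kernel
does not contain \(\Pi y=(1,\frac12,\frac12,\frac12)^T\in\mathcal V\).

\section{Conclusion}

The comparison theorem of Hu, Smith, and Xu holds because an affine function of
\(k\) variables remains one after a constant is subtracted.  Applied to the
factors of an exposing matrix, this observation reduces the inclusion
\(\Faff\subseteq\Ffw\) to the expansion \eqref{eq:center}.  The same expansion
gives a bound for inexact exposing matrices and covers arbitrarily many steps
of width \(k-1\) in the original coordinates.

\end{document}
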